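\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{The Margitron: A Short Proof of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Panagiotakopoulos and Tsampouka proved that the Margitron, which uses the unmodified perceptron update, attains any prescribed fraction of the maximum margin after a bounded number of updates. We derive their result, with all its constants, from a single inequality of Novikoff type. The inequality is obtained by integrating over the length of the weight vector instead of summing over the updates. It also shows that a fraction $1-2\epsilon$ of the maximum margin $\gamma_{\rm d}$ is attained within $2(1-\epsilon)^{-2}\epsilon^{-1}\ln\epsilon^{-1}\,R^2/\gamma_{\rm d}^2$ updates on data of radius $R$, so that $R/\gamma_{\rm d}$ no longer appears inside the logarithm.
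\end{abstract}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\gd}{\gamma_{\rm d}}
\newcommand{\gp}{\gamma^{\prime}_{\rm d}}
\newcommand{\tc}{t_{\rm c}}

\section{Introduction}
Generalisation bounds for linear classifiers favour hyperplanes with a large margin \cite{Vap}. The Perceptron \cite{Ros,Nov} only separates the data, and the guarantee for the Perceptron with margin \cite{DH} stops at half the maximum margin \cite{KM}. Algorithms such as ROMMA \cite{LL} and ALMA \cite{Gen} go further by changing the update.

Panagiotakopoulos and Tsampouka \cite{PT} showed that changing the threshold is enough. In their Margitron the threshold is a power either of the number of updates (the $t$-margitron) or of the length of the weight vector (the $\ell$-margitron). Their main result is the convergence theorem for the $\ell$-margitron together with its consequence that any fraction of the maximum margin can be guaranteed (Theorems 2--4 of \cite{PT}).\footnote{All theorem numbers and comparisons refer to the arXiv version. We have not consulted the later journal version.} Their proof sums a one-step estimate over the updates, which bounds the running time by the root of a transcendental equation. Locating that root takes four lemmas, two comparison functions and, for small $\epsilon$, a further long calculation. The same authors later analysed a dynamic threshold \cite{PDM} and updates with shrinking \cite{Shr}. Moran et al.\ \cite{MNPY} gave a short analysis of a threshold resembling that of the $t$-margitron, with a bound on the updates which is exponential in the inverse accuracy. None of these three papers analyses the $\ell$-margitron, and we know of no proof for it other than the original one.

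We ask whether the $\ell$-margitron can be treated as directly as the Perceptron with margin, and find that it can. We bound the number of updates from below by an integral over the length of the weight vector and estimate this integral by Chebyshev's inequality. Bernoulli's inequality then makes the result linear in the length, so there is no root to locate. The tools are classical. The integral is the one behind Bihari's inequality \cite{Bih}, its discrete form \cite{HL} and the variable drift theorems \cite{Len}, and Chebyshev's inequality may be found in \cite{HLP}. We prove both steps where they are used.

Section 2 fixes the notation. Section 3 proves all five theorems of \cite{PT}, under their original numbers. Theorems 1 and 5 are included for completeness and are not needed for the main result. Section 4 concludes.

\section{The Margitron Algorithm}
Let $\vec y_k$ be finitely many training patterns, already augmented and multiplied by their labels. Their radius and maximum directional margin are
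\[
R\equiv\max_k\|\vec y_k\|\enspace,\qquad
\gd\equiv\max_{\|\vec u\|=1}\min_k\,\vec u\cdot\vec y_k\enspace,
\]
and we assume $\gd>0$. Fix $b,\epsilon>0$. Starting from $\vec a_0=\vec 0$, the algorithm sets $\vec a_{t+1}=\vec a_t+\vec y_k$ for any pattern with
\[
\vec a_t\cdot\vec y_k\le b_t\enspace,\qquad
b_t\equiv
\begin{cases}
b\,t^{1-\epsilon} & \text{($t$-margitron)}\\
b\,\|\vec a_t\|^{1-\epsilon} & \text{($\ell$-margitron)}
\end{cases}
\]
for $t\ge1$, and $b_0\equiv0$. The order of presentation is arbitrary. The algorithm has converged when no such pattern is left. We then denote the number of updates by $\tc\ge1$, the margin achieved by $\gp\equiv\min_k\vec a_{\tc}\cdot\vec y_k/\|\vec a_{\tc}\|$, and the fraction achieved by $f\equiv\gp/\gd\le1$. The integer part of $z$ is written $[z]$.

Divide the patterns by $\gd$, and divide $b$ by $\gd^2$ for the $t$-margitron or by $\gd^{1+\epsilon}$ for the $\ell$-margitron. This changes neither the run nor any of the theorems below. Hence \emph{outside the statements of the theorems we take $\gd=1$}, so that $R\ge1$.

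Write $x_t\equiv\|\vec a_t\|$. As in \cite{Nov,PT}, we start from three facts:
\begin{gather}
t\le x_t\le Rt\enspace,\label{nov}\\
x_{t+1}^2-x_t^2\le R^2+2b_t\enspace,\label{step}\\
f^{-1}\le x_{\tc}/b_{\tc}\enspace.\label{stop}
\end{gather}
Indeed, $\vec a_t$ is a sum of $t$ patterns, each of length at most $R$ and with component at least $1$ along the optimal direction. This gives (\ref{nov}). Expanding $\|\vec a_t+\vec y_k\|^2$ gives (\ref{step}). Finally, (\ref{stop}) holds because $\vec a_{\tc}\cdot\vec y_k>b_{\tc}>0$ for all $k$. By (\ref{nov}), any constant which bounds $x_t$ throughout the run proves convergence and bounds $\tc$.

We shall also use Bernoulli's inequality in the two equivalent forms
\begin{equation}\label{bern}
z^\epsilon\le1+\epsilon(z-1)\enspace,\qquad
z^\epsilon x^{1-\epsilon}\le\epsilon z+(1-\epsilon)x
\qquad(x,z>0,\ 0<\epsilon\le1)\enspace.
\end{equation}

\section{Theoretical Analysis}
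Throughout, $t\ge1$ is any number of updates reached by the algorithm and $x\equiv x_t$.

\begin{theorem}\label{th1}
For $0<\epsilon\le1$ and $c\equiv2/(2-\epsilon)$ the $t$-margitron converges, with
\[
\tc\le\frac1\epsilon\frac{R^2}{\gd^2}+\Bigl(\frac{cb}{\gd^2}\Bigr)^{1/\epsilon},\qquad
f\ge\Bigl(\frac{R^2}{b}\,\tc^{\epsilon-1}+c\Bigr)^{-1}\ge\Bigl(\frac{R^2}{b}+c\Bigr)^{-1}.
\]
\end{theorem}
\begin{proof}
As in \cite{PT}, summing (\ref{step}) and using $\sum_{j=1}^{t-1}j^{1-\epsilon}\le\int_0^ts^{1-\epsilon}ds$ gives $x^2\le R^2t+cb\,t^{2-\epsilon}$. Put $L_0\equiv(cb)^{1/\epsilon}$. Since $t\le x$,
\begin{equation}\label{tm}
x\le R^2+L_0^\epsilon x^{1-\epsilon}\enspace,\qquad
\frac{x}{b\,t^{1-\epsilon}}\le\frac{x^2}{b\,t^{2-\epsilon}}\le\frac{R^2}{b}\,t^{\epsilon-1}+c\enspace.
\end{equation}
The first relation and (\ref{bern}) give $x\le R^2/\epsilon+L_0$. The second and (\ref{stop}) give the bounds on $f$. \qed
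\end{proof}

We turn to the $\ell$-margitron with $0<\epsilon\le1$. Here (\ref{step}) cannot simply be summed, because its right-hand side grows with the quantity to be bounded. Let
\[
K\equiv\frac{1+\epsilon}{2\epsilon}R^2\enspace,\qquad
B\equiv(1+\epsilon)\,b\enspace,\qquad L\equiv B^{1/\epsilon}\enspace.
\]

\begin{lemma}\label{key}
For the $\ell$-margitron with $0<\epsilon\le1$, if $0\le N<t$ and $x_N\le m<x$, then
\begin{equation}\label{main}
x^{1+\epsilon}-m^{1+\epsilon}\le(t-N)\Bigl(B+K\,\frac{x^\epsilon-m^\epsilon}{x-m}\Bigr)\enspace.
\end{equation}
\end{lemma}
\begin{proof}
Let $h(s)=R^2+2bs^{1-\epsilon}$ and $p(s)=2s/h(s)$. Since $h$ is nondecreasing, (\ref{step}) shows that an update which increases the length satisfies
\[
\int_{x_j}^{x_{j+1}}p\;\le\;\frac{x_{j+1}^2-x_j^2}{h(x_j)}\;\le\;1\enspace.
\]
For any other update the integral is at most $0$. Hence $\int_m^xp\le\int_{x_N}^xp\le t-N$.

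Now let $q(s)=B+\epsilon Ks^{\epsilon-1}=\frac{1+\epsilon}{2}s^{\epsilon-1}h(s)$, so that $p(s)q(s)=(1+\epsilon)s^\epsilon$. The function $p(s)=2/(R^2s^{-1}+2bs^{-\epsilon})$ is increasing and $q$ is nonincreasing. Integrating $(p(s)-p(s'))(q(s)-q(s'))\le0$ over $(m,x)^2$ gives Chebyshev's inequality
\[
\int_m^xpq\;\le\;\Bigl(\int_m^xp\Bigr)\Bigl(\frac1{x-m}\int_m^xq\Bigr)\enspace.
\]
Evaluating the integrals of $pq$ and $q$ we obtain (\ref{main}). \qed
\end{proof}

\begin{remark}
The lemma makes no use of separability. For $N=m=0$ it reads
$\|\vec a_t\|^2\le(K+B\|\vec a_t\|^{1-\epsilon})\,t$,
which at $\epsilon=1$ is the familiar bound $\|\vec a_t\|^2\le(R^2+2b)\,t$ for the Perceptron with margin.
\end{remark}

\begin{theorem}\label{th2}
For $0<\epsilon\le1$ the $\ell$-margitron converges, with
\begin{equation}\label{time}
\tc\le T(\ln T)^{1-\epsilon}\enspace,\qquad
T\equiv\frac{2+\epsilon-2[\epsilon]}{\epsilon}\,\frac{R^2}{\gd^2}
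+\Bigl(\frac{(1+\epsilon)\,b}{\gd^{1+\epsilon}}\Bigr)^{1/\epsilon},
\end{equation}
and
\begin{equation}\label{before}
f\ge\biggl\{\frac{(1+\epsilon)^{2\epsilon-[\epsilon]}}{(2\epsilon)^\epsilon}\,\frac{R^{1+\epsilon}}{b}+1+\epsilon\biggr\}^{-1}.
\end{equation}
Every integer $1\le N\le\tc$ also gives the after-running estimate
\begin{equation}\label{after}
f\ge\biggl\{\frac{R^{1+\epsilon}}{b\,\tc}\biggl(N^{1+\epsilon}
+\frac{1+\epsilon}{2\epsilon}\Bigl(\frac{R}{\gp}\Bigr)^{1-\epsilon}(\tc^\epsilon-N^\epsilon)\biggr)+1+\epsilon\biggr\}^{-1}.
\end{equation}
\end{theorem}
\begin{proof}
Take $N=0$ and $m=\theta x$ in (\ref{main}), where $0\le\theta<1$. Dividing by $x^\epsilon$ and using $t\le x$ and $\theta^{1+\epsilon}\le\theta$ we get
\begin{equation}\label{theta}
(1-\theta)\,x\le L^\epsilon x^{1-\epsilon}+K\,\frac{1-\theta^\epsilon}{1-\theta}\enspace.
\end{equation}
By (\ref{bern}) this becomes linear in $x$:
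\begin{equation}\label{lin}
(\epsilon-\theta)\,x\le\epsilon L+K\,\frac{1-\theta^\epsilon}{1-\theta}\enspace.
\end{equation}
The choice $\theta=0$ proves convergence, with
\begin{equation}\label{x1}
x\le L+K/\epsilon\enspace.
\end{equation}
For $\epsilon<1$ we may also choose $\theta=\epsilon^2$. With $\lambda\equiv\ln\epsilon^{-1}$ we have $1-\theta^\epsilon=1-e^{-2\epsilon\lambda}\le2\epsilon\lambda$, and so
\begin{equation}\label{x2}
x\le\frac{L+M}{1-\epsilon}\enspace,\qquad M\equiv\frac{\lambda R^2}{\epsilon(1-\epsilon)}\enspace.
\end{equation}

\emph{Proof of (\ref{time}).} We check that one of (\ref{x1}) and (\ref{x2}) is always at least as strong. For $\epsilon=1$, (\ref{x1}) says $x\le T$. For $\frac27\le\epsilon<1$ we have $K\le\frac94R^2\le(2+\epsilon)R^2$, so (\ref{x1}) again gives $x\le T$, and $\ln T>\ln3>1$. For $\epsilon<\frac27$ we have $T>1+2/\epsilon>8$, hence $\ln T\ge\max\{2,\lambda\}$. Moreover, by (\ref{bern}),
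\[
\lambda^\epsilon\le1+(\lambda-1)e^{-\lambda}\le1+e^{-2}<\tfrac87<2-3\epsilon<(2+\epsilon)(1-\epsilon)^2\enspace.
\]
As $(1-\epsilon)^{-1}<\frac75<2^{1-\epsilon}$, (\ref{x2}) gives
$x\le2^{1-\epsilon}L+\lambda^{1-\epsilon}\,\frac{2+\epsilon}{\epsilon}R^2\le T(\ln T)^{1-\epsilon}$.

\emph{Proof of (\ref{before}).} From now on $t=\tc$, so that $f^{-1}\le x^\epsilon/b$ by (\ref{stop}). At $\theta=0$, (\ref{theta}) reads $x^\epsilon\le B+Kx^{\epsilon-1}$. This gives $x^\epsilon\le B+K^\epsilon$ if $x\ge K$, and the same bound is trivial if $x<K$. Thus $f^{-1}\le1+\epsilon+K^\epsilon/b$, which implies (\ref{before}) because $R^{2\epsilon}\le R^{1+\epsilon}$ and $\epsilon\le2\epsilon-[\epsilon]$.

\emph{Proof of (\ref{after}).} Following \cite{PT}, we bound the first $N$ updates by $x_N\le RN$. We claim that
\[
x^{1+\epsilon}\le(RN)^{1+\epsilon}+Bt+K(t^\epsilon-N^\epsilon)\enspace.
\]
This is trivial if $x\le x_N$. Otherwise it follows from (\ref{main}) with $m=x_N$: since $x_N\ge N$ and $x\ge t$, the chord of the concave function $s^\epsilon$ over $[x_N,x]$ is no steeper than its chord over $[N,t]$. Substituting the claim into $f^{-1}\le x^{1+\epsilon}/(bt)$ and using $R^2\le R^{1+\epsilon}(R/\gp)^{1-\epsilon}$ we obtain (\ref{after}). \qed
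\end{proof}

\begin{remark}
Bounds (\ref{time}) and (\ref{before}) are exactly those of \cite{PT}, while (\ref{after}) is slightly stronger. In \cite{PT} the subtracted term is $N^\epsilon-\epsilon N^{\epsilon-1}$ instead of $N^\epsilon$, and $N$ must obey one of two constraints, each of which implies $N\le\tc$. Differentiation shows that the real $N>0$ optimising the expression in (\ref{after}) is $\frac12(R/\gp)^{1-\epsilon}$. The next integer above it is the value $N_{\rm opt}$ recommended in \cite{PT}.
\end{remark}

\begin{theorem}\label{th3}
Let $0<\epsilon\le1$ and $\delta>0$. The $\ell$-margitron converges with $f\ge(\delta+1+\epsilon)^{-1}$ whenever
\[
\frac{b}{R^{1+\epsilon}}\ge\frac{(1+\epsilon)^{3\epsilon-1-[\epsilon]}}{(2\epsilon\delta)^\epsilon}\Bigl(\frac{\gd}{R}\Bigr)^{1-\epsilon}.
\]
\end{theorem}
\begin{proof}
Since $3\epsilon-[\epsilon]\ge2\epsilon$, the hypothesis gives $L\ge(1+\epsilon)K/\delta$. By (\ref{stop}), (\ref{x1}) and (\ref{bern}),
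\[
f^{-1}\le(1+\epsilon)(x/L)^\epsilon\le(1+\epsilon)(1+K/L)\le1+\epsilon+\delta
\]
at convergence. \qed
\end{proof}

\begin{theorem}\label{th4}
For every $0<\epsilon<1$ one can choose $b$ so that the $\ell$-margitron converges with
\[
f\ge(1-\epsilon)^2>1-2\epsilon\enspace,\qquad
\tc\le\frac{2}{(1-\epsilon)^2}\,\frac{\ln\epsilon^{-1}}{\epsilon}\,\frac{R^2}{\gd^2}\enspace.
\]
\end{theorem}
\begin{proof}
Choose $b=M^\epsilon/(1+\epsilon)$, that is $L=M$. Then (\ref{x2}) gives $x\le2M/(1-\epsilon)$, which is the bound on $\tc$. By (\ref{stop}) and (\ref{bern}),
\[
f^{-1}\le(1+\epsilon)\Bigl(\frac2{1-\epsilon}\Bigr)^\epsilon
\le(1+\epsilon)\,\frac{1+\epsilon^2}{1-\epsilon}=\frac{1-\epsilon^4}{(1-\epsilon)^2}\enspace,
\]
which gives the bound on $f$. \qed
\end{proof}

\begin{remark}
Theorem 4 of \cite{PT} asserts the order $\epsilon^{-1}\ln\epsilon^{-1}R^2/\gd^2$ as $\epsilon\to0$, and the bound behind it has $R^2/\gd^2$ inside the logarithm. The bound above is uniform in $R/\gd$. A uniform bound of this order was known for a different algorithm, the margin perceptron with constant shrinking \cite{Shr}. For $\epsilon$ below an absolute constant the prefactor can even be dropped. Taking $L=\lambda R^2/(e\epsilon)$ and $\theta=\epsilon/10$ in (\ref{lin}) gives
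$x\le\frac{10}{9}\bigl(e^{-1}+\frac12+o(1)\bigr)\lambda R^2/\epsilon<\lambda R^2/\epsilon=eL$,
and then $f\ge e^{-\epsilon}/(1+\epsilon)\ge1-2\epsilon$.
\end{remark}

\begin{theorem}\label{th5}
For $1<\epsilon<2$ and $c\equiv2/(2-\epsilon)$ both algorithms converge, with
\[
\tc\le\frac{R^2}{\gd^2}+\Bigl(\frac{cb}{\gd^{\kappa}}\Bigr)^{1/\epsilon},\qquad
\liminf_{b\to\infty}f\ge1-\frac\epsilon2\enspace,
\]
where $\kappa=2$ for the $t$-margitron and $\kappa=1+\epsilon$ for the $\ell$-margitron.
\end{theorem}
\begin{proof}
As observed in \cite{PT}, (\ref{nov}) now gives $b_t\le b\,t^{1-\epsilon}$ for both algorithms, so the derivation of (\ref{tm}) applies to both. If $x>L_0$ then $L_0^\epsilon x^{1-\epsilon}\le L_0$. Hence $x\le R^2+L_0$ in all cases, which bounds $\tc$. By (\ref{stop}) and (\ref{tm}), $f^{-1}\le c+O(b^{-1/\epsilon})$ for the $t$-margitron, while $f^{-1}\le x^\epsilon/b\le c\,(1+R^2/L_0)^\epsilon$ for the $\ell$-margitron. Both bounds tend to $c$ as $b\to\infty$. \qed
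\end{proof}

\section{Conclusions}
The convergence theory of the $\ell$-margitron follows from Lemma \ref{key}, which extends the classical bound on the length of the weight vector to a threshold depending on that length. The lemma yields a linear inequality, and two choices of its parameter give explicit bounds on the length. These control the number of updates and the margin at once. The four lemmas and the root analysis of the original proof are no longer needed, no constant is lost, and both the after-running estimate and the bound for small $\epsilon$ are improved.

\end{document}
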